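# THE SMALLEST TWO-DIMENSIONAL COUNTER-EXAMPLES FOR THE BFGS ALGORITHM WITH WOLFE LINE SEARCHES

Claude

*Autonomous unpublished manuscript*

**Abstract**

In 2002, Dai showed that the BFGS method with Wolfe line searches can cycle round six nonstationary points of a smooth function of two variables. We determine how small such an example can be, for all line search parameters $0<\delta_1<\delta_2<1$. For bounded iterates on a $C^2$ function of two variables, the least number of cyclic points is two under the Wolfe conditions and three under the strong Wolfe conditions. Among polynomials of two variables with bounded level sets, the least degree of an example is six. In particular, the gradients cannot stay bounded away from zero on any such quartic, and the method converges on Rosenbrock's function from every starting point and every positive definite starting matrix. In three variables, a quartic example with bounded level sets exists if $\delta_1<3/221$.

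**Keywords.** unconstrained optimization, BFGS method, Wolfe line search, nonconvex polynomial, cyclic points, global convergence.

## 1. The BFGS algorithm and its counter-examples

We study the following method for minimizing a smooth function $f$ on $\mathcal R^n$. Throughout, $f_k=f(x_k)$ and $g_k=\nabla f(x_k)$.

**Algorithm 1.1** *(BFGS)*

Step 0 *Choose $x_1$ and a symmetric positive definite matrix $B_1$. Let $k=1$.*

Step 1 *Stop if $g_k=0$. Otherwise let $d_k=-B_k^{-1}g_k$.*

Step 2 *Choose $\alpha_k>0$, and let $s_k=\alpha_kd_k$, $x_{k+1}=x_k+s_k$, $y_k=g_{k+1}-g_k$.*

Step 3 *Form the following matrix, increase $k$ by one, and return to Step 1:*
$$B_{k+1}=G_k+\frac{y_ky_k^T}{s_k^Ty_k},\qquad\text{where}\quad G_k=B_k-\frac{B_ks_ks_k^TB_k}{s_k^TB_ks_k}.\tag{1.1}$$

Put $\Delta_k=-g_k^Ts_k$ and $r_k=g_{k+1}^Ts_k/g_k^Ts_k$, and fix $0<\delta_1<\delta_2<1$. The Wolfe conditions [10] are
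$$f_k-f_{k+1}\ge\delta_1\Delta_k,\qquad r_k\le\delta_2.\tag{1.2}$$
The strong Wolfe conditions ask in addition that $|r_k|\le\delta_2$. A *run* is any sequence generated by Algorithm 1.1 with steplengths satisfying (1.2), however they are found. A run *fails* if it is infinite and bounded and $\inf_k\|g_k\|>0$. Its accumulation points are then called *cyclic points*. No periodicity is assumed.

Powell [6] proved that no run fails on a convex $C^2$ function with bounded level sets. Dai [1] observed that an eight-point example of Powell [7] gives a failing run in the plane for $\delta_1\le1/84$, and he constructed one with six points. He also ruled out four points within his symmetric family of examples. He asked whether failure is possible for every $\delta_1<1$, a question raised by Gilbert, and whether it is possible when the iterates converge. For exact line searches, Pu and Yu [9] had excluded the latter. Powell [8] proved convergence for $C^2$ functions of two variables with bounded level sets when each search returns the first local minimizer.

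Later examples are larger in other respects. Mascarenhas [4] treated exact line searches in three variables. Dai [2] gave a polynomial of high degree in four variables, which is unbounded below. Mascarenhas [5] obtained bounded level sets with a nonpolynomial function of nine variables. Diao [3] recently answered Gilbert's question with a $C^\infty$ function of two variables, on which the iterates tend to infinity.

Two questions are left by these works: (i) *how few cyclic points can a failing run in the plane have?* and (ii) *what is the least degree of a polynomial with bounded level sets that admits a failing run?* They are related, because cyclic points produce multiple zeros of $f-\lim f_k$ along a line. For $n=2$ and all $0<\delta_1<\delta_2<1$, we obtain the following answers.

| | Wolfe | strong Wolfe |
|---|---|---|
| least number of cyclic points ($f\in C^2$ or $C^\infty$) | 2 | 3 |
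| least degree (bounded level sets) | 6 | 6 |

A cycle of three points is designed in §2. In §3 it is realized on a polynomial of degree six, which answers Gilbert's question with bounded iterates. That section also gives a two-point example and a quartic example in three variables. The lower bounds are proved in §4 and §5. To our knowledge, the convergence theorem of §5 is new even for Rosenbrock's function.

## 2. A cycle of three points

Let $n=2$, let $J$ be the rotation $J(u,v)=(-v,u)$, and define
$$Q_k=-B_kJg_k=\det(B_k)\,Jd_k.$$
The second equality follows from $B_kJB_k=\det(B_k)J$. We have $G_ks_k=0$. Also $-G_kJg_k=Q_k$, since $B_ks_k$ is parallel to $g_k$. The vector $J(g_{k+1}-r_kg_k)$ is parallel to $s_k$, so $-G_kJg_{k+1}=r_kQ_k$. Hence (1.1) gives
$$Q_{k+1}=r_kQ_k+\frac{g_k^TJg_{k+1}}{s_k^Ty_k}\,y_k.\tag{2.1}$$

As in [1, 7], the iterates of our example will approach the horizontal axis. Write
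$$x_k=(u_k,v_k),\quad s_k=a_k(1,m_k),\quad g_k=(-\xi_k-m_kb_k,\ b_k),\quad Q_k=Z_k(-m_k,1),\tag{2.2}$$
so that $\Delta_k=a_k\xi_k$. Put $\eta_k=b_{k+1}-r_kb_k$ and $\omega_{k+1}=m_{k+1}-m_k$. Then (2.1) and the definition of $r_k$ become
$$Z_{k+1}=r_kZ_k+\frac{\eta_k(b_{k+1}-b_k)}{(1-r_k)a_k},\qquad \omega_{k+1}=-\frac{\eta_k\xi_k}{a_kZ_{k+1}},\qquad \xi_{k+1}=r_k\xi_k-b_{k+1}\omega_{k+1}.\tag{2.3}$$

Conversely, suppose that points and gradients of the form (2.2) satisfy (2.3) and
$$r_k<1,\qquad a_k\xi_k>0,\qquad a_kZ_k>0.\tag{2.4}$$
Since $(-Jg_1)^TQ_1=Z_1\xi_1>0$, some positive definite $B_1$ satisfies $-B_1Jg_1=Q_1$. By induction, each $s_k$ is a positive multiple of $d_k$. So the points are generated by Algorithm 1.1, and only (1.2) remains to be checked.

When the $\omega_k$ decay geometrically and the $u_k$ are bounded, we take
$$m_k=-\sum_{j>k}\omega_j,\qquad v_k=\sum_{j>k}\omega_j(u_j-u_k),\tag{2.5}$$
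which gives $v_{k+1}-v_k=a_km_k$.

By a *cycle* we mean a solution of (2.3)–(2.5), with $a_k=u_{k+1}-u_k$, in which $u_k,b_k,r_k,Z_k$ have period three, $b_k\ne0$, $\xi_1=1$, and $\xi_{k+3}=\mu\xi_k$ for some $\mu\in(0,1)$. The function values will be $F_k=b_kv_k$ to first order. We therefore call a cycle *admissible* if
$$|r_i|\le\delta_2,\qquad \frac{F_i-F_{i+1}}{a_i\xi_i}>\delta_1,\qquad i=1,2,3.\tag{2.6}$$

Here is a simple one:
$$(u_i)=(0,65,66),\quad(b_i)=(1,3,1),\quad(r_i)=(0,0,-\tfrac1{10}),\quad(Z_i)=(\tfrac15,\tfrac6{65},-2).\tag{2.7}$$
It has $(\omega_2,\omega_3,\omega_4)=(-\frac12,\frac34,-\frac1{16})$, $(\xi_2,\xi_3)=(\frac32,-\frac34)$ and $\mu=\frac{11}{80}$. Further,
$$(1-\mu)(F_1,F_2,F_3,F_4)=\left(17,\tfrac{231}{16},\tfrac{671}{160},\tfrac{187}{80}\right).$$
The ratios in (2.6) are $\frac{41}{897}$, $\frac{1639}{207}$ and $\frac1{23}$. So (2.7) is admissible if $\delta_1<1/23$ and $\delta_2\ge1/10$.

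**Lemma 2.1** *An admissible cycle exists for all $0<\delta_1<\delta_2<1$.*

**Proof** Choose $\delta_1<\rho<\beta<\delta_2$. For small $\phi,\zeta>0$, let
$$(u_i)=(0,1,1+\zeta),\quad(b_i)=(1,1,\beta),\quad r_1=\rho,\quad r_2=\beta-(1-\beta)\phi,\quad Z_1=\beta-\rho.$$
The first step of (2.3) gives $Z_2=\rho Z_1$, $\xi_2=\rho+(1-\rho)/(\rho Z_1)$ and $\omega_2=\rho-\xi_2$. Put $\chi=\phi\xi_2$, and fix $\phi$ so small that
$$r_2>0,\qquad\chi<Z_1,\qquad \rho':=\frac{Z_1(\rho+\chi)-\chi}{Z_1-\chi}>\delta_1.$$
Now let $\zeta\to0$. The second step gives
$$\zeta Z_3\to-\frac{(1-\beta)\phi}{1+\phi},\qquad\omega_3\to\xi_2+\chi,\qquad\xi_3\to-\chi.$$
In the third step, $Z_4$ is negative for $r_3=0$ and tends to $+\infty$ for $r_3=-\sqrt\zeta$. So some $r_3\in(-\sqrt\zeta,0)$ gives $Z_4=Z_1$. Then $\omega_4\to-\chi/Z_1$ and $\mu=\xi_4\to\chi/Z_1\in(0,1)$, and (2.4) holds. By (2.5),
$$\begin{aligned}(1-\mu)v_1&=\omega_2+(1+\zeta)\omega_3\to\rho+\chi,\\(1-\mu)v_2&=\zeta\omega_3-\omega_4\to\chi/Z_1,\\(1-\mu)v_3&=-(1+\zeta)\omega_4-\zeta\mu\omega_2\to\chi/Z_1.\end{aligned}$$
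The three ratios in (2.6) thus tend to $\rho'$, $+\infty$ and $1$. Any sufficiently small $\zeta$ gives an admissible cycle. $\square$

## 3. Nonconvergence of the BFGS algorithm

A polynomial with bounded level sets cannot be linear in $v$, as the function in [1] is. We shall therefore follow the cycle only asymptotically. The tool is a standard consequence of Perron's method for stable manifolds. A stable manifold of a rescaled BFGS map is also used by Xie [11] for nonsmooth functions.

**Lemma 3.1** *Let $\Phi(z,\varepsilon)\in\mathcal R^N$ be $C^1$ near $(z^*,0)$, with $\Phi(z^*,0)=z^*$, and let $0<\mu<1$. For every small $\varepsilon>0$ there is a sequence $z^j\to z^*$ with $z^{j+1}=\Phi(z^j,\mu^j\varepsilon)$ for $j\ge0$.*

**Proof** Let $z^*=0$ and $A=\partial_z\Phi(0,0)$. Choose $\theta\in(\mu,1)$ that is not the modulus of an eigenvalue of $A$. Let $P_-$ and $P_+$ be the spectral projections for the moduli below and above $\theta$. On sequences with the norm $\sup_j\theta^{-j}\|w^j\|$, the operator
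$$(Lw)^j=\sum_{i<j}A^{j-1-i}P_-w^i-\sum_{i\ge j}A^{j-1-i}P_+w^i$$
is bounded, and $(Lw)^{j+1}=A(Lw)^j+w^j$. For small $\varepsilon$, the map $(z^j)\mapsto L\big(\Phi(z^j,\mu^j\varepsilon)-Az^j\big)$ is a contraction of a small ball into itself. Its fixed point is the required sequence. $\square$

A linear change of variables maps runs to runs. So in the next three theorems $B_1$ may be any prescribed positive definite matrix.

**Theorem 3.2** *For all $0<\delta_1<\delta_2<1$, there is a polynomial of degree six in two variables, with bounded level sets, that has a failing run with exactly three cyclic points. The run satisfies the strong Wolfe conditions.*

**Proof** Take an admissible cycle. Let $\lambda$ be the polynomial of degree at most two with $\lambda(u_i)=b_i$, and let
$$f(u,v)=(u-u_1)^2(u-u_2)^2(u-u_3)^2+\lambda(u)v+v^2.\tag{3.1}$$
Its level sets are bounded, because $\lambda v+v^2\ge(v^2-\lambda^2)/2$.

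A state $z=(h,m,\xi,Z)$ and a scale $\varepsilon$ will represent the search line $v=\varepsilon(h+mu)$. By the implicit function theorem, the equation
$$\frac{d}{du}f\big(u,\varepsilon(h+mu)\big)=-\varepsilon\xi$$
has a unique solution $U_i(h,m,\xi,\varepsilon)=u_i+O(\varepsilon)$ near $u_i$, and this solution is analytic.

Define $\Phi_i(z,\varepsilon)=(h',m',\xi',Z')$ as follows. Take the points of the line with abscissas $u=U_i(h,m,\xi,\varepsilon)$ and $u'=U_{i+1}(h,m,r_i\xi,\varepsilon)$. Let $b,b'$ be the values of $\partial f/\partial v$ there, and let $a=u'-u$. Compute $m',\xi',Z'$ from (2.3), which is homogeneous in $(m,\xi)$, and put $h'=h-(m'-m)u'$. The new line passes through the second point. By the last equation of (2.3), the derivative of $f$ along it at that point is $-\varepsilon\xi'$. Hence $u'=U_{i+1}(h',m',\xi',\varepsilon)$, and consecutive steps fit together.

Let $\Phi$ consist of $\Phi_1,\Phi_2,\Phi_3$, followed by division of $(h,m,\xi)$ by $\mu$. This division only rewrites the state for the scale $\mu\varepsilon$. At $\varepsilon=0$, the cycle gives the fixed point $z^*=(v_1-m_1u_1,m_1,1,Z_1)$.

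Lemma 3.1 now yields points whose gradients satisfy (2.2)–(2.3) with the prescribed $r_i$. With $\varepsilon_j=\mu^j\varepsilon$ and $i=1,\dots,4$, they obey
$$x_{3j+i}=\big(u_i+O(\varepsilon_j),\ \varepsilon_j(v_i+o(1))\big),$$
$$f_{3j+i}=\varepsilon_j(F_i+o(1)),\qquad\Delta_{3j+i}=\varepsilon_j(a_i\xi_i+o(1)).$$
After finitely many points are discarded, (2.4) and the strong Wolfe conditions hold by (2.6). Finally, $g_{3j+i}\to(0,b_i)\neq0$. $\square$

For example, (2.7) shows that the single polynomial
$$u^2(u-65)^2(u-66)^2+\left(1+\tfrac2{65}u(66-u)\right)v+v^2$$
has a failing strong Wolfe run whenever $\delta_1<1/23$ and $\delta_2\ge1/10$.

**Theorem 3.3** *There is a $C^\infty$ function of two variables, with bounded level sets, that has a failing run with exactly two cyclic points. The run satisfies (1.2) for all $0<\delta_1<\delta_2<1$.*

**Proof** We number the iterates from a large odd index $k_0$. Let
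$$(u_k,b_k,r_k)=\begin{cases}(-1/k,\ 1,\ -7),&k\text{ odd},\\(1+1/k,\ 25,\ 0),&k\text{ even},\end{cases}$$
and start (2.3) from $Z_{k_0}=24$, $\xi_{k_0}=1$. Then $Z_{k+1}=-7Z_k+96/a_k$ for odd $k$, and $Z_{k+1}=-24/a_k$ for even $k$. Up to errors $O(1/k)$, the triple $(a_k,Z_k,\xi_{k+1}/\xi_k)$ equals $(1,24,-\frac{163}9)$ for odd $k$ and $(-1,-72,-\frac1{24})$ for even $k$. So (2.4) holds, and $\xi_k$ decays geometrically because $163/216<1$.

Define $m_k,v_k$ by (2.5). Put $p_k=-\xi_k-m_kb_k$ and $\bar f_k=\sum_{j\ge k}a_j\xi_j$. Let $\psi$ be a $C^\infty$ function that equals one near zero and is supported in $[-\frac14,\frac14]$. The functions $\psi_k(u)=\psi(k^2(u-u_k))$ have disjoint supports. By the geometric decay, the series
$$V(u)=\sum_kv_k\psi_k(u),\qquad W(u)=\sum_k\big(\bar f_k+p_k(u-u_k)\big)\psi_k(u)$$
converge uniformly with all their derivatives.

Let $\lambda\in C^\infty$ equal $1$ for $u\le\frac13$ and $25$ for $u\ge\frac23$. Let $W_0\in C^\infty$ vanish on $[-1,2]$ and tend to $+\infty$ as $|u|\to\infty$. Then
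$$f(u,v)=W_0(u)+W(u)+\lambda(u)(v-V(u))+(v-V(u))^2$$
has bounded level sets, and it satisfies $g_k=(p_k,b_k)$ and $f_k-f_{k+1}=\Delta_k$. The cyclic points are $(0,0)$ and $(1,0)$. $\square$

The last example shows that the convergence theorem of §5 does not extend to $n\ge3$. It combines a rotation with a scaling, as in [2, 4, 5].

**Theorem 3.4** *Let $n\ge3$ and $\delta_1<3/221$. There is a quartic on $\mathcal R^n$, with bounded level sets, that has a failing run. The run satisfies the strong Wolfe conditions if $\delta_2\ge3/7$.*

**Proof** It suffices to take $n=3$, since the squares of further variables may be added. Write $x=(w,v)$ with $w\in\mathcal R^2=\mathbb C$. Put $w_*=(19+9\mathrm i)/2$ and
$$f=(|w|^2-|w_*|^2)^2+\lambda(w)v+v^2,\qquad\lambda(w)=\mathrm{Re}\left[\left(1+\tfrac{39}{28}\mathrm i\right)w^2/w_*^2\right].$$
The level sets are bounded since $|\lambda(w)|\le|w|^2$. Moreover $f$ is invariant under $S(w,v)=(\mathrm iw,-v)$.

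Let $D=\mathrm{diag}(\varepsilon,\varepsilon,1)$, and rescale by
$$|w|^2-|w_*|^2=\varepsilon\varrho,\quad v=\varepsilon\hat v,\quad s=\varepsilon D^{-1}\hat s,\quad g=D\hat g,\quad B=\varepsilon^{-1}D\hat BD.$$
The formulas of Algorithm 1.1 keep their form, and
$$\hat g=\big(4\varrho w+\hat v\nabla\lambda(w),\ \lambda(w)+2\varepsilon\hat v\big).$$
The state is $z=(\arg w,\varrho,\hat v,\hat B)$. With $\hat d=-\hat B^{-1}\hat g$, a step is given by $(w_+,\hat v_+)=(w,\hat v)+\alpha\hat d$, where $\alpha$ and $\varrho_+$ solve
$$|w_+|^2-|w_*|^2=\varepsilon\varrho_+,\qquad\hat d^T\hat g_+=-\tfrac37\,\hat d^T\hat g.\tag{3.2}$$
Let $\Phi$ perform this step and the update, apply $S^{-1}$, and pass to the scale $\mu\varepsilon$, where $\mu=6/7$.

We exhibit a fixed point at $\varepsilon=0$. Take $w=w_*$ and $\hat v=21/13$. The vectors $(1,0)$ and $\hat v\nabla\lambda(w_*)$ both have inner product $-9/2$ with $\mathrm iw_*$. So $\varrho$ can be chosen to make $\hat g=(1,0,1)$. Take
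$$\hat B=\frac{N}{6630},\qquad N=\begin{pmatrix}773&126&286\\126&462&182\\286&182&2652\end{pmatrix},$$
which is diagonally dominant and hence positive definite.

The step $\hat s=(-14,5,-3)$ satisfies $\hat B\hat s=-\frac53\hat g$. It gives $w_+=\mathrm iw_*$ and $\hat v_+=-\mu\hat v$. With $\varrho_+=\mu\varrho$ we get $\hat g_+=(0,\frac67,-1)$. Thus $\hat s^T\hat g=-17$ and $\hat s^T\hat g_+=51/7$, and (3.2) holds. With $M=\mathrm{diag}(\mu,\mu,1)S$, the update gives
$$6630\,\hat B_+=N-650\,\hat g\hat g^T+273\,\hat y\hat y^T=\begin{pmatrix}396&-108&182\\-108&4638/7&-286\\182&-286&3094\end{pmatrix}=\mu^{-1}MNM^T.$$
So the state is fixed by $\Phi(\cdot,0)$.

At this state, the Jacobian of (3.2) with respect to $(\alpha,\varrho_+)$ is triangular. Its diagonal entries are nonzero multiples of $w_+^T(-14,5)=221/2$. Hence $\Phi$ is analytic nearby, and Lemma 3.1 applies. Along the resulting iterates, $r_k=-3/7$, $\|g_k\|\to1$ and
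$$\frac{f_k-f_{k+1}}{\Delta_k}\to\frac{(1-\mu)\cdot21/13}{17}=\frac3{221}.$$
Discarding finitely many iterates completes the proof. $\square$

## 4. Lower bounds on the number of cyclic points

In this section and the next, $n=2$, $f\in C^2$, and we consider a failing run with $\|g_k\|\ge\gamma>0$. The letter $C$ denotes positive constants independent of $k$, and all estimates are for large $k$.

We now take the quantities of §2 in a frame attached to the step. Let $\ell_k=\|s_k\|$, $t_k=s_k/\ell_k$, $n_k=Jt_k$, and write
$$g_k=-\xi_kt_k+b_kn_k,\qquad g_{k+1}=-r_k\xi_kt_k+b_k^+n_k,\qquad Q_k=Z_kn_k,$$
where $\xi_k,Z_k>0$. Define
$$e_k=b_k^+-b_k,\qquad c_k=b_k+\frac{e_k}{1-r_k},\qquad\kappa_k=\frac{s_k^Ty_k}{\ell_k^2}=\frac{(1-r_k)\xi_k}{\ell_k},$$
$$\tau_k=Z_k\xi_k,\qquad T_k=Z_k/\xi_k,\qquad\Psi_k=T_k+\frac1{\tau_k}=\frac{1+Z_k^2}{\tau_k}.$$
Three identities will be used:
$$Z_{k+1}n_{k+1}=c_k\kappa_kt_k+\left(r_kZ_k+c_ke_k/\ell_k\right)n_k,\tag{4.1}$$
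$$\tau_{k+1}=r_k^2\tau_k+c_k^2\kappa_k=\mu_k\tau_k,\qquad\text{where}\quad\mu_k=r_k^2+\frac{(1-r_k)c_k^2}{\ell_kZ_k},\tag{4.2}$$
$$T_{k+1}=T_k\left(1-\frac{\kappa_k\|g_{k+1}\|^2}{\tau_{k+1}}\right)+\frac{\|y_k\|^2}{s_k^Ty_k}.\tag{4.3}$$
The first is (2.1), and the second is its inner product with $-Jg_{k+1}$. For the third, note that $G_kt_k=0$ and $-G_kJg_k=Q_k$ imply $G_k=T_kn_kn_k^T$. So $\det B_{k+1}=T_k\kappa_k$, and $g_{k+1}^TB_{k+1}^{-1}g_{k+1}=\tau_{k+1}/(T_k\kappa_k)$. Taking traces in (1.1), as in [6], gives (4.3).

Since the run is bounded, $\|y_k\|\le C\ell_k$. Hence $\kappa_k\le C$ and $\xi_k\le C\ell_k$. It follows from (1.2) that $\xi_k^2\le C\Delta_k\to0$. Therefore
$$|b_k|\ge\tfrac34\gamma,\qquad|c_k-b_k|\le\frac{C\ell_k}{1-r_k},\qquad\big|Z_{k+1}-|r_k|Z_k\big|\le C|c_k|\le C,\tag{4.4}$$
and
$$\Psi_k\ge2/\xi_k\to\infty.\tag{4.5}$$

**Lemma 4.1** *(a) $r_k\xi_k\to0$.*

*(b) $\tau_{k+1}\ge\min(\tau_k,\xi_k)/C$ and $\Psi_{k+1}\le\big(1+C/(1+Z_k)\big)\Psi_k$.*

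*(c) There is $\ell_0>0$ such that $\ell_k\le\ell_0$ implies $\Psi_{k+1}\le\big(1-\gamma^2\kappa_k/(8\tau_{k+1})\big)\Psi_k$.*

**Proof** (a) By (4.2) and (4.4),
$$\xi_{k+1}\ge\frac{r_k^2Z_k\xi_k+c_k^2\kappa_k}{|r_k|Z_k+C|c_k|}\ge\min\big(|r_k|\xi_k,\ |c_k|\kappa_k/C\big).$$
Suppose $|r_k|\xi_k$ is bounded away from zero on a subsequence. There $r_k\to-\infty$, so $|c_k|$ and $\kappa_k$ are also bounded away from zero. This contradicts $\xi_{k+1}\to0$.

(b) By (a), $|b_k^+|\ge\gamma/2$. As $b_k^+=(1-r_k)c_k+r_kb_k$, we get $r_k^2+c_k^2\ge1/C$. Together with $\kappa_k\ge\xi_k/C$, this gives the first inequality. By (4.3), $T_{k+1}\le T_k+C/\xi_k$. Hence $\Psi_{k+1}\le T_k+C(1+Z_k)/\tau_k$, which gives the second.

(c) For small $\ell_0$ we have $|c_k|\ge\gamma/2$, so $\theta:=\kappa_k/\tau_{k+1}\le4/\gamma^2$. By (4.3),
$$\Psi_{k+1}\le(1-\gamma^2\theta/4)\Psi_k+C/\kappa_k.$$
Since $r_k/(1-r_k)$ is bounded, (4.2) and (4.5) give
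$$\frac1{\kappa_k}=\theta\left(\frac{r_k^2\tau_k}{\kappa_k^2}+\frac{c_k^2}{\kappa_k}\right)\le C\theta\left(\ell_k^2T_k+\frac{\ell_k}{\xi_k}\right)\le C\theta\ell_k\Psi_k.$$
Decreasing $\ell_0$ proves the claim. $\square$

**Theorem 4.2** *A failing run on a $C^2$ function of two variables has at least two cyclic points. Under the strong Wolfe conditions it has at least three.*

**Proof** By (4.5) and Lemma 4.1(c), $\ell_k>\ell_0$ infinitely often. This proves the first statement.

Assume now that $|r_k|\le\delta_2$. By (4.4), $Z_k$ is bounded. So $\tau_k\to0$, and $\mu_k\ge1/C$ by Lemma 4.1(b).

Suppose that $p$ and $q$ are the only cyclic points, and let $\ell=\|p-q\|$. The steps divide into short ones, with $\ell_k\to0$, and long ones, with $\ell_k\to\ell$. Along the short steps, $\mu_k\to\infty$ by (4.2). If steps $k$ and $k+1$ are long, then $n_{k+1}^Tn_k\to-1$, and (4.1) gives
$$Z_{k+1}=-r_kZ_k-\frac{c_ke_k}{\ell}+o(1),\qquad c_ke_k=\frac{(b_k^+)^2-b_k^2}2+\frac{1+r_k}{2(1-r_k)}e_k^2.$$
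So the bounded quantity $Z_k+\|g_k\|^2/(2\ell)$ decreases by at least $(1-\delta_2)e_k^2/(4\ell)-o(1)$. Here $|e_k|\to\|\nabla f(p)-\nabla f(q)\|$.

If $\nabla f(p)\ne\nabla f(q)$, the number of consecutive long steps is therefore bounded. If $\nabla f(p)=\nabla f(q)$, then $|c_k|\ge\gamma/2$ and $Z_{k+1}\le\delta_2Z_k+o(1)$, so $\mu_k\ge1$ after a bounded number of consecutive long steps.

In both cases, a succession of long steps can reduce $\tau_k$ by at most a fixed factor, and the next short step, if there is one, more than restores it. This contradicts $\tau_k\to0$. $\square$

## 5. Convergence of the BFGS algorithm for quartics of two variables

A line can touch a level curve of a quartic at two points, and Theorem 3.3 shows that two cyclic points can occur under (1.2). To exclude quartics we must use the curvature at these points. When it is nonzero, the decrease of $f$ over two steps is asymptotically determined by the recursion. We shall see that this is incompatible with the monotonicity of $f_k$.

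We first treat the limiting recursion. Fix $\beta\ge1$, and let $b_i=1$ for odd $i$ and $b_i=\beta$ for even $i$. Given numbers $R_i\ge-\delta_2$, $Z_i>0$ and $\xi_i>0$ for $i\ge1$, put
$$e_i=b_{i+1}-b_i,\quad c_i=b_i+\frac{e_i}{1+R_i},\quad\sigma_i=(1+R_i)\xi_i,\quad\tau_i=Z_i\xi_i,\quad D_i=\frac{b_ic_i\sigma_i}{Z_{i+1}}.$$
Here $R_i$ stands for $-r_i$, and $D_i$ for $f_i-f_{i+2}$. We call the sequence a *chain* if, for all $i$,
$$Z_{i+1}=R_iZ_i-c_ie_i,\qquad\tau_{i+1}=R_i^2\tau_i+c_i^2\sigma_i,\tag{5.1}$$
$$D_i\ge\delta_1\xi_i,\qquad D_{i+1}\le D_i+D_{i+2}.\tag{5.2}$$

**Lemma 5.1** *There is no chain in which $Z_i$ and $\tau_i$ are both bounded.*

**Proof** By (5.2), $c_i>0$. Put $e=\beta-1$, $T_i=Z_i/\xi_i$ and $w_i=R_i/(b_{i+1}+R_ib_i)$. The last denominator equals $(1+R_i)c_i>0$. Substituting the first equation of (5.1) into the second gives $\xi_{i+1}=R_i\xi_i+b_{i+1}D_i/b_i$. From this and (5.1),
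$$\frac{b_i}{D_i}=w_iT_i-\frac{e_i}{\sigma_i}=w_iT_{i+1}+\frac{b_{i+1}}{\xi_{i+1}}.\tag{5.3}$$
For odd $i$, (5.1) forces $R_i>0$, so $0<w_i<1$. For such $i$ let $\Lambda_i=1/(w_iD_i)$.

*We claim that $\Lambda_{i+2}<\Lambda_i$ in every chain.* It suffices to take $i=1$. Suppose that $\Lambda_3\ge\Lambda_1$. By (5.3), this means
$$T_3-T_2\ge\frac{\beta}{w_1\xi_2}+\frac{e}{w_3\sigma_3}.\tag{5.4}$$
Let $\nu=e/(\beta(1+R_2))$. Then $c_2=\beta(1-\nu)$, so $0\le\nu<1$. The Cauchy–Schwarz inequality gives
$$T_3=\frac{(R_2Z_2+c_2e)^2}{R_2^2\tau_2+c_2^2\sigma_2}\le T_2+\frac{e^2}{\sigma_2}.$$
Also $T_3\xi_3=R_2\xi_2T_2+c_2e\le\xi_3T_2+c_2e$. Thus
$$T_3-T_2\le\frac{e\beta\nu}{\xi_2},\qquad T_3-T_2\le\frac{e\beta(1-\nu)}{\xi_3}.\tag{5.5}$$
The first bound and (5.4) give $w_1e\nu\ge1$. Hence $e\nu>1$ and $w_2<1/\beta<1/e\le w_1\nu$. By (5.3),
$$\frac\beta{D_2}=w_2T_2+\frac{\beta\nu}{\xi_2}<\nu\left(w_1T_2+\frac\beta{\xi_2}\right)=\frac\nu{D_1}.$$
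On the other hand, $\Lambda_3\ge\Lambda_1$ gives $D_3\le D_1/w_3$, so $D_2\le(1+1/w_3)D_1$ by (5.2). Therefore $\beta/\nu<1+1/w_3$, and $w_3<\nu/e$. As $1+R_3=(1+ew_3)/(1-w_3)$, it follows that
$$\frac e{w_3\sigma_3}>\frac{e(e-\nu)}{\nu(1+\nu)\xi_3}.$$
Dividing (5.4) by $T_3-T_2$ and using (5.5), we obtain
$$1>\frac1{e\nu}+\frac{e-\nu}{1+e}\cdot\frac1{\nu(1-\nu^2)}.\tag{5.6}$$

If $e\le2$, the first term exceeds $\frac12$. So does the second, because $e\nu>1$ implies $(e-\nu)/(1+e)>1-\nu$. If $e\ge2$, then
$$\frac{e-\nu}{1+e}\ge\frac{2-\nu}3>\nu(1-\nu^2),$$
because $2-4\nu+3\nu^3\ge\frac29$ on $[0,1]$. Both cases contradict (5.6), and the claim is proved.

Now suppose that $Z_i$ and $\tau_i$ are bounded. For odd $i$ we have $T_{i+1}+\beta/\xi_{i+1}\le\Lambda_i\le\Lambda_1$. The first bound in (5.5) holds at every even step of every chain, so all $T_i$ are bounded. Thus $Z_i^2=T_i\tau_i\le C\tau_i$.

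The ratio $\tau_{i+1}/\tau_i=R_i^2+(1+R_i)c_i^2/Z_i$ is at least $1/C$ for all $i$, since $R_i^2+c_i^2\ge1/C$. For odd $i$ it is at least $(1-\delta_2)/Z_i$, since $c_i\ge1$. Hence $\tau_{i+2}\ge\sqrt{\tau_i}/C$ for odd $i$, and $\inf_i\tau_i>0$.

The ratios $\tau_{i+1}/\tau_i$ are then bounded. So $R_i$ is bounded and $c_i^2\le CZ_i$. This bounds $Z_i$ away from zero for odd $i$, and also for even $i$, because $Z_{i+1}\le C\sqrt{Z_i}$ by (5.1).

Thus $(R_i,Z_i,\xi_i)$ stays in a compact subset of $[-\delta_2,\infty)\times(0,\infty)^2$. A sequence of even shifts of the chain therefore converges termwise to a chain. As $\Lambda_i$ converges, the limit has $\Lambda_3=\Lambda_1$. This contradicts the claim. $\square$

**Theorem 5.2** *Suppose that a run fails on a $C^2$ function of two variables, and let $f^*=\lim f_k$. Then there is a line on which the restriction $\varphi$ of $f-f^*$ has one of the following properties:*

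*(i) $\varphi=\varphi'=0$ at three distinct points;*

*(ii) $\varphi=\varphi'=0$ at two distinct points, and $\varphi''=0$ at one of them.*

**Proof** Assume that there is no such line. We show that $\Psi_k$ has a bounded subsequence, contrary to (4.5).

*Step 1. The long steps.* Call two distinct cyclic points $p,q$ a *pair* if $\nabla f(p)$ and $\nabla f(q)$ are orthogonal to $q-p$. By our assumption, each member of a pair determines the other. Moreover the second derivatives $\kappa(p),\kappa(q)$ of $f$ in the direction of their line are nonzero.

Pairs are isolated. Indeed, take their line as the $u$-axis. For small $m$, the curve $f=f^*$ has exactly one tangent of slope $m$ near $p$. If it touches at abscissa $u_p(m)$ and has intercept $h_p(m)$, then $h_p'=-u_p$. The same holds near $q$, so $h_p-h_q$ has a simple zero at $m=0$.

Hence there are at most countably many pairs, and we may decrease $\ell_0$ so that no pair has distance $\ell_0$. By compactness, only finitely many have a greater distance. Call step $k$ *long* if $\ell_k>\ell_0$ and *short* otherwise. A *string* is a maximal succession of long steps.

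By $\xi_k\to0$ and Lemma 4.1(a), every limit of $(x_k,x_{k+1})$ with distinct entries is a pair. So a string alternates between points at distance $o(1)$ from the two members of one pair, and a short step adjacent to it has length $o(1)$. If that short step is near $p$, it has $0<\kappa_k=\kappa(p)+o(1)$. It can therefore occur only if $\kappa(p)>0$, and it satisfies $\kappa_k\ge1/C$.

*Step 2. The decrease over two long steps.* Let steps $k$ and $k+1$ be long, with $x_k$ near $p$. Put $E_k=\xi_k+\xi_{k+1}$, and write $x_{k+2}-x_k=at_k+hn_k$, where $a,h=o(1)$. By (4.1),
$$h=-\ell_{k+1}n_{k+1}^Tt_k=-\frac{\ell_{k+1}}{\ell_k}\cdot\frac{c_k(1-r_k)\xi_k}{Z_{k+1}}.\tag{5.7}$$
We have $t_k^T(g_{k+2}-g_k)=(\kappa(p)+o(1))a+O(|h|)$ and $|t_k^Tg_{k+2}|\le|r_{k+1}|\xi_{k+1}+C|h|$. So
$$|a|\le C\big(\xi_k+|r_{k+1}|\xi_{k+1}+|h|\big).$$
By (1.2) and Taylor's theorem,
$$\delta_1\ell_0E_k\le f_k-f_{k+2}=-(1+o(1))b_kh-\tfrac12(\kappa(p)+o(1))a^2+o(\xi_k).\tag{5.8}$$
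If $|r_{k+1}|$ stays below a fixed bound, then $a^2=o(E_k+|h|)$. In that case (5.7) and (5.8) give
$$f_k-f_{k+2}=(1+o(1))\,\frac{b_kc_k(1-r_k)\xi_k}{Z_{k+1}}.\tag{5.9}$$

*Step 3. There is $M$ such that $Z_{k+1}\le M$ whenever steps $k$ and $k+1$ are long.* Suppose that $Z_{k+1}>M$, with $M$ large. By (4.4), $|r_k|Z_k\ge Z_{k+1}/2$. Then (4.2) gives
$$\xi_{k+1}\ge|r_k|\xi_k/2,\tag{5.10}$$
and (5.7) gives $|h|\le CE_k/M$. If $\kappa(p)>0$ or $|r_{k+1}|\le4$, then (5.8) implies $E_k\le C|h|$, which is impossible for large $M$.

So $\kappa(p)<0$ and $|r_{k+1}|>4$. By Step 1, step $k+2$ is long, and $Z_{k+2}\ge4M-C>M$. The argument therefore repeats at every later index. Now (5.10) gives $\xi_{j+1}\ge2\xi_j$ for all $j>k$, which is absurd.

Thus $Z_k\le M$ at every step of a string except possibly the first. By Lemma 4.1(b), these steps have $\mu_k\ge\mu_0$ for a constant $\mu_0>0$.

*Step 4. If steps $k\le m$ belong to one string and $k$ is not its first step, then $\tau_m\ge\tau_k/C$.* We may treat each of the finitely many pairs separately.

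Suppose first that $\nabla f(p)^T\nabla f(q)<0$, so that $b_jb_j^+<0$ in the string. Put $\tilde\tau_j=\tau_j/\|g_j\|^2$, fix a large $K$, and let $k\le j\le m-2$.

- If $|r_{j+1}|>K$, then $\tau_{j+2}\ge K^2\mu_0\tau_j$, so $\tilde\tau_{j+2}\ge\tilde\tau_j$.
- Otherwise (5.9) gives $b_jc_j>0$, whence $|r_jb_j|>|b_j^+|$. Then $\|g_{j+1}\|\le|r_j|\,\|g_j\|$, and (4.2) gives $\tilde\tau_{j+1}\ge\tilde\tau_j$.

Advancing in this way from $k$, we reach $m-1$ or $m$. The claim follows.

Suppose next that $\nabla f(p)^T\nabla f(q)>0$. Scale $x$ and $f$ so that $\|p-q\|=1$ and the two gradient norms are $1$ and $\beta\ge1$. If the claim is false, there are such indices $k<m$ with $k\to\infty$ and $\tau_m/\tau_k\to0$. We may assume that $\tau_k$ is the largest of $\tau_k,\dots,\tau_m$. Since $\mu_j\ge\mu_0$, we have $m-k\to\infty$.

For fixed $i$ we have $\mu_0^i\le\tau_{k+i}/\tau_k\le1$, so $\mu_{k+i}$ and $r_{k+i}$ remain bounded. Along a diagonal subsequence,
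$$-r_{k+i}\to R_i,\qquad Z_{k+i}\to Z_i,\qquad\tau_{k+i}/\tau_k\to\tau_i>0,\qquad|b_{k+i}|\to b_i.$$
After a shift of the index $i$, the $b_i$ are as in the definition of a chain. The numbers $c_{k+i}\,\mathrm{sign}(b_{k+i})$ tend to the corresponding $c_i$, and (4.1) gives the first equation of (5.1).

If $Z_i=0$, the boundedness of $\mu_{k+i}$ forces $c_i=0$. Then $Z_{i+1}=0$ and $c_{i+1}=0$ as well, although one of $c_i,c_{i+1}$ is at least one. So $Z_i>0$, and $\xi_{k+i}/\tau_k\to\xi_i:=\tau_i/Z_i$.

Now (4.2) gives the second equation of (5.1). By (5.9), $(f_{k+i}-f_{k+i+2})/\tau_k\to D_i$. Hence (5.2) follows from (1.2) and from $f_{j+1}-f_{j+3}\le f_j-f_{j+4}$. We have obtained a chain with $Z_i$ and $\tau_i$ bounded, contrary to Lemma 5.1.

*Step 5. Conclusion.* If some string is infinite, Steps 3 and 4 show that $\Psi_k$ is bounded. Otherwise, consider a string of steps $j,\dots,m$ together with the short step $j-1$. By Step 1, $\kappa_{j-1}\ge1/C$. So $\tau_j\ge1/C$ by (4.2), and $Z_j=\tau_j/\xi_j\to\infty$.

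If $m=j$, Lemma 4.1 gives
$$\Psi_{j+1}\le\left(1+\frac{C\xi_j}{\tau_j}\right)\left(1-\frac1{C\tau_j}\right)\Psi_{j-1}\le\Psi_{j-1}.$$
If $m>j$, Lemma 4.1 and Steps 3 and 4 give
$$\Psi_{m+1}\le C\Psi_m\le\frac C{\tau_m}\le\frac C{\tau_{j+1}}\le\frac C{\xi_j}\le\frac{C\Psi_j}{Z_j}\le\Psi_{j-1}.$$
The remaining short steps do not increase $\Psi_k$. So $\Psi_k$ has a bounded subsequence, which completes the proof. $\square$

**Corollary 5.3** *Let $f$ be a polynomial of degree at most five in two variables, and let $\{x:f(x)\le f(x_1)\}$ be bounded. For every positive definite $B_1$ and all steplengths satisfying (1.2), Algorithm 1.1 either stops at a stationary point or gives $\liminf_k\|g_k\|=0$.*

**Proof** Otherwise the run fails. The polynomial $\varphi$ of Theorem 5.2 then has at least five zeros, counted with multiplicity. So it vanishes identically or has degree exactly five. In either case $f\le f^*\le f(x_1)$ on a half-line, which is a contradiction. $\square$

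Rosenbrock's function $100(v-u^2)^2+(1-u)^2$ has bounded level sets, and its only stationary point is the minimizer $(1,1)$. Since $f_k$ is monotone, Corollary 5.3 shows that every run reaches this point or converges to it.

## 6. Some discussions

Theorems 3.2, 3.3 and 4.2 and Corollary 5.3 establish the table in §1. For $n\ge3$ and $\delta_1<3/221$, the least degree under (1.2) is four. This follows from Theorem 3.4 and [6], because a polynomial of lower degree with bounded level sets is a convex quadratic. We do not know whether four is the answer for every $\delta_1$.

Our examples do not conflict with the exclusion of four points in [1], which assumes a symmetric form and $r_k=0$ for all $k$. The cycle (2.7) needs only one inexact search in three. Because of the inexact searches, however, our examples do not transfer automatically to conjugate gradient methods or to other members of the Broyden family, as those of [1] do.

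The lower bounds hold for every choice of Wolfe steps, whereas the examples use particular ones. It would be interesting to know whether degree six is still attained when the line search must try $\alpha_k=1$ first. Another question is whether $\liminf$ can be replaced by $\lim$ in Corollary 5.3.

## References

[1] Dai Y H. Convergence properties of the BFGS algorithm. SIAM J. Optim. 2002, 13: 693-701.

[2] Dai Y H. A perfect example for the BFGS method. Math. Program. 2013, 138: 501-530.

[3] Diao R. Counterexamples for BFGS-type methods under arbitrary strong Wolfe constants. arXiv:2609.09686, 2026.

[4] Mascarenhas W F. The BFGS method with exact line searches fails for non-convex objective functions. Math. Program. 2004, 99: 49-61.

[5] Mascarenhas W F. The divergence of the BFGS and Gauss Newton methods. Math. Program. 2014, 147: 253-276.

[6] Powell M J D. Some global convergence properties of a variable metric algorithm for minimization without exact line searches. In: Nonlinear Programming, SIAM-AMS Proceedings vol. IX, 1976, 53-72.

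[7] Powell M J D. Nonconvex minimization calculations and the conjugate gradient method. In: Lecture Notes in Mathematics vol. 1066, Springer, 1984, 122-141.

[8] Powell M J D. On the convergence of the DFP algorithm for unconstrained optimization when there are only two variables. Math. Program. 2000, 87: 281-301.

[9] Pu D, Yu W. On the convergence property of the DFP algorithm. Ann. Oper. Res. 1990, 24: 175-184.

[10] Wolfe P. Convergence conditions for ascent methods. SIAM Review, 1969, 11: 226-235.

[11] Xie Y. BFGS on convex nonsmooth functions: convergence and failure. arXiv:2611.39599, 2026.
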